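# Decentralized Stochastic Decision Problems and Constant Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider static team decision problems with two decision makers, finite observation and decision sets, and nonnegative rewards. Cogill and Lall showed that a linear programming relaxation, followed by two best responses, attains at least $1/|U_1|$ of the optimal value, where $U_1$ is the first decision set. We give a simpler proof of this theorem. The relaxed objective splits into $|U_1|$ parts, one for each decision of the first decision maker. A comparison with a constant policy shows that the algorithm earns at least as much as each part. An example shows that the factor is sharp when ties may be broken arbitrarily.

## 1 Introduction

In a team decision problem, several decision makers share one reward, but each must act on its own observation. Finding optimal policies is NP-hard even for two decision makers with finite observation and decision sets [8]. For this case, with nonnegative rewards, Cogill and Lall [2] gave an efficient algorithm. Their main result, Theorem 2 of [2], is that it always attains at least $1/|U_1|$ of the optimal value.

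Here we prove the same theorem, for the same algorithm, from one observation: *whatever the relaxation earns while the first decision equals $a$ can also be earned by always deciding $a$.* The proof is a single chain of inequalities, summed over $a$.

The original proof is already short, so the saving is modest. We remove its observation-by-observation averaging estimate and the auxiliary upper bound to which that estimate is applied. Section 4.3 compares the two arguments.

## 2 Previous work

Team decision theory goes back to Marschak and Radner [5, 6], and the complexity of the finite problem was determined by Tsitsiklis and Athans [8]. The closest work is [2]. From it we take the relaxation, the algorithm, the statement of the theorem, and the observation that an entry of the relaxed solution is at most the corresponding marginal. The same authors also published a journal paper on approximating this problem [3]. We were unable to consult it, and our comparison does not cover it.

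The feasible points of the relaxation are known as *non-signaling* policies; see [7]. Amr, Palazuelos and Villanueva [1, Theorem 1.2 and Remark 3.12] show that, for nonnegative rewards, the non-signaling value is at most $\min\{|Y_1|,|Y_2|,|U_1|,|U_2|\}$ times the decentralized optimum, where $Y_i$ and $U_i$ are the observation and decision sets. Their proof uses tensor norms and, as in [2], in effect lets one decision maker act uniformly at random. It compares two optimal values and does not analyze the algorithm considered here.

Rounding by two successive best responses is standard in bilinear programming; see [4]. Fixing or guessing one party's answer, at a cost equal to the number of possible answers, is a familiar device in two-prover games and communication complexity. We claim neither idea as new. Our contribution is the resulting short analysis, which does not rely on any cited result.

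## 3 Motivating example

Suppose that two detectors each announce one of $m$ hypotheses, and that the team succeeds when both are correct. Take any detection scheme and sort its successes into $m$ classes according to the first announcement.

Now jam the first detector so that it always announces $a$, and leave the second alone. Every success in class $a$ remains a success, since the first detector was announcing $a$ on those occasions anyway. Hence any scheme that does as well as all $m$ jammed schemes achieves at least $1/m$ of the original success probability.

A jammed detector has no need to coordinate with its partner. This is why the same reasoning applies to the relaxation below, whose solutions may coordinate the two decisions in ways that decentralized policies cannot.

## 4 Main results

### 4.1 Formulation

Let $Y_1,Y_2$ and $U_1,U_2$ be nonempty finite sets of observations and decisions. Write $y=(y_1,y_2)$ and $u=(u_1,u_2)$. We are given rewards $C_{yu}\ge 0$, in which the probability of observing $y$ is already included.

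A *policy* for decision maker $i$ is a nonnegative $|Y_i|\times|U_i|$ matrix whose rows sum to one. Deterministic policies are those with 0-1 entries. A pair of policies $P,Q$ has value

$$J(P,Q)=\sum_{y,u}C_{yu}P_{y_1u_1}Q_{y_2u_2},$$

and $J^*$ denotes the largest value of any pair.

With one policy fixed, $J$ is linear in the other, whose rows can be chosen independently. It is therefore maximized by placing a 1 in each row at a largest coefficient. We call such a policy a *best response*.

### 4.2 The relaxation

The relaxation of [2] is the linear program

$$\begin{array}{lll}
\text{maximize:} & \sum_{y,u}C_{yu}K_{yu} & \\
\text{subject to:} & \sum_{u_1}K_{yu}=K^2_{y_2u_2} & \text{for all } y_1,y_2,u_2\\
& \sum_{u_2}K_{yu}=K^1_{y_1u_1} & \text{for all } y_1,y_2,u_1\\
& K^i\mathbf 1=\mathbf 1 & i=1,2\\
& K\ge 0. &
\end{array}\tag{1}$$

The constraints make $K^1$ and $K^2$ policies. Any pair of policies $P,Q$ gives a feasible point $K^1=P$, $K^2=Q$, $K_{yu}=P_{y_1u_1}Q_{y_2u_2}$, with objective $J(P,Q)$. Thus the optimal value $L$ of (1) satisfies $L\ge J^*$.

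### 4.3 The suboptimality bound

The algorithm of [2] is the following. Ties may be broken arbitrarily in every step.

**Algorithm 1.**

1. Find an optimal solution $K,K^1,K^2$ of (1).
2. Let $\widehat K^1$ be a best response to $K^2$: for each $y_1$, select a $u_1$ maximizing $\sum_{y_2,u_2}C_{yu}K^2_{y_2u_2}$.
3. Let $\widehat K^2$ be a best response to $\widehat K^1$: for each $y_2$, select a $u_2$ maximizing $\sum_{y_1,u_1}C_{yu}\widehat K^1_{y_1u_1}$.

**Theorem 1** (Cogill and Lall). *For any rewards $C\ge0$, the deterministic policies returned by Algorithm 1 satisfy*

$$J(\widehat K^1,\widehat K^2)\ \ge\ \frac{L}{|U_1|}\ \ge\ \frac{J^*}{|U_1|}.$$

**Proof:** For $a\in U_1$, let $E^a$ be the policy that always decides $a$. Then

$$\sum_{y,u:\ u_1=a}C_{yu}K_{yu}\ \le\ J(E^a,K^2)\ \le\ J(\widehat K^1,K^2)\ \le\ J(\widehat K^1,\widehat K^2).\tag{2}$$

The first inequality holds because $C\ge 0$ and $J(E^a,K^2)$ is the same sum with each $K_{yu}$ raised to its marginal $K^2_{y_2u_2}$. The other two are Steps 2 and 3. Summing over $a$ gives $L\le|U_1|\,J(\widehat K^1,\widehat K^2)$. ■

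No ordering of $|U_1|$ and $|U_2|$ is needed. Numbering the decision makers so that $|U_1|\le|U_2|$, as in [2], gives the better factor.

**Comparison with the original proof.** Both proofs use $L\ge J^*$, the inequality $K_{yu}\le K^2_{y_2u_2}$, and the fact that Step 3 cannot lower the value. In addition, the proof in [2] bounds $J^*$ by the auxiliary sum $\sum_{y,u}C_{yu}K^2_{y_2u_2}$, which need not be the value of any feasible point. It then compares a maximum with an average separately for each $y_1$, and reassembles these estimates.

In (2), everything after the first term is the value of an actual pair of policies. All we ask of Step 2 is that its choice be no worse than the fixed decision $a$. The factor $|U_1|$ arises only as the number of parts of the objective. The two proofs remain closely related, since summing $J(E^a,K^2)$ over $a$ recovers the auxiliary sum.

**A refinement.** Only the nonzero parts need to be counted. Suppose that every row of $K^1$ has at most $k$ nonzero entries. Renaming the decisions in $U_1$ separately for each $y_1$ changes neither the problem nor the possible runs of the algorithm, so we may assume that these entries lie in the first $k$ columns. Since $K_{yu}\le K^1_{y_1u_1}$, the left side of (2) then vanishes for all other $a$. Hence $J(\widehat K^1,\widehat K^2)\ge L/k$.

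## 5 Numerical example

We now give an instance in which every inequality in (2) is an equality. Let $m\ge2$, let $Y_1=U_1=U_2=\{0,\dots,m-1\}$, and let $Y_2$ have one element. Set

$$C_{yu}=\begin{cases}1&\text{if } u_2\equiv u_1+y_1 \pmod m\\ 0&\text{otherwise.}\end{cases}$$

Each $y_1$ contributes at most 1 to the objective of (1). The decisions $u_1\equiv-y_1$ and $u_2=0$ earn 1 for every $y_1$. Thus $J^*=L=m$.

The point $K=C/m$, with all entries of $K^1$ and $K^2$ equal to $1/m$, is also feasible with objective $m$, so Step 1 may return it. Each of the $m$ parts of its objective equals 1. All decisions tie in Step 2, which may therefore return $E^0$. Against $E^0$, every choice of $u_2$ is rewarded for exactly one $y_1$. The output then has value $1=J^*/m$. So the factor in Theorem 1 cannot be improved unless the handling of ties is restricted.

The same instance shows that nonnegativity is needed. Subtracting $1/m$ from every reward lowers every value by 1 and leaves the choices available to the algorithm unchanged. The run above then has value $0$, while the optimum is $m-1>0$.

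## 6 Conclusions

For finite static teams with two decision makers and nonnegative rewards, the guarantee of Cogill and Lall follows from a comparison with constant policies. Each of the $|U_1|$ parts of the relaxed objective is matched by a constant policy paired with $K^2$, and the two best responses do at least as well as every such pair. The guarantee therefore also holds for any other rounding procedure that does as well as these $|U_1|$ pairs.
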